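# Cholesky preconditioners without new fill-in: almost tight size bounds for polynomially bounded weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frangioni and Gentile proved that a preconditioner supported on a brother-connected tree of depth $h$ has a Cholesky factor without fill-in, and hence with $O(nh)$ nonzeros. We study how small such a factor can be when a relative spectral error $\varepsilon$ is allowed. Let $U$ be the ratio of the extreme weights, and let $\Lambda=\log_2(16nU)$. For every connected weighted graph and every prescribed ordering, we construct a factor with $O(\varepsilon^{-2}n\Lambda\log^3\Lambda)$ nonzeros, all in positions where the exact factor is nonzero. Conversely, for a small fixed $\varepsilon$, some triangulated graphs with polynomially bounded $U$ require $\Omega(n\log n)$ nonzeros under every fill-free ordering. For such $\varepsilon$ and $U$, this determines the worst-case size up to a factor $O((\log\log n)^3)$.

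**Key words.** min cost flow, preconditioning, incomplete Cholesky factorization, triangulated graphs

**AMS subject classifications.** 65F08, 65F50, 90C51

## 1. Introduction

Consider the min cost flow problem $\min\{cx: Ex=b,\ 0\le x\le u\}$, where $E$ is the incidence matrix of a connected network with $n$ nodes and $m$ arcs. An interior point method for it spends most of its time on KKT systems

$$(E\Theta E^T)\,\Delta y=d, \tag{1.1}$$

where $\Theta$ is positive and diagonal. The matrix in (1.1) is a weighted Laplacian. Its Cholesky factor may be dense, so the system is often solved by the preconditioned conjugate gradient method.

A classical preconditioner is the Laplacian $M_S$ of a spanning tree $S$ [14]. Frangioni and Gentile [6] introduced a richer family of supports, the *brother-connected trees* (BCTs). A BCT of depth 1 is a rooted tree. A BCT of depth at most $h$ is a rooted tree together with node-disjoint BCTs of depth at most $h-1$, each built on sons of one node. Their main result [6, Theorem 2.3] extracts from this description a *good* ordering, that is, one for which $M_S$ has a Cholesky factor without fill-in. The preconditioner can then be applied in $O(nh)$ operations.

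For exact factors, little room is left. Good orderings exist precisely for triangulated graphs [15], and the exact factor has a nonzero for every pair of adjacent nodes. In a preconditioner, however, it is enough to have

$$(1-\varepsilon)M_S\preceq LDL^T\preceq(1+\varepsilon)M_S. \tag{1.2}$$

Replacing $M_S$ by $LDL^T$ then changes the condition number by a factor of at most $(1+\varepsilon)/(1-\varepsilon)$.

Sparse solutions of (1.2) are known when the algorithm may choose the ordering. For constant accuracy, Lee, Peng, and Spielman [11] obtain $O(n)$ nonzeros; see also [9]. Kyng and Sachdeva [10] use a random ordering and obtain $O(\varepsilon^{-2}m\log^3n)$ nonzeros in nearly linear time. Further sampling rules are studied in [2, 5, 7]. These size guarantees do not cover a prescribed ordering, and the factors may have fill-in even when the support is a BCT.

We ask how many nonzeros (1.2) requires when the ordering is prescribed and no new position may be used. Let $U$ be the ratio of the largest to the smallest weight after parallel arcs are merged, and put $\Lambda=\log_2(16nU)$.

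* For every connected support and every ordering, $O(\varepsilon^{-2}n\Lambda\log^3\Lambda)$ nonzeros suffice (Theorem 3.3). For a BCT, we thus keep the ordering of [6] and the absence of fill-in, while the depth disappears from the bound.
* For a small fixed $\varepsilon$, some triangulated supports with $U\le 2n^6$ require $\Omega(n\log n)$ nonzeros under every good ordering (Theorem 4.2). The linear size of [11] is therefore unattainable in this setting.

The construction is deterministic and polynomial in an exact-arithmetic model, but we do not claim that it is fast. It reduces the size of a BCT factor when $h$ is large compared with $\varepsilon^{-2}\Lambda\log^3\Lambda$.

The main step shows that each column of the exact factor is close to low-dimensional in any given Euclidean embedding of the nodes. It uses the entropy of a heat flow, a method that goes back to Nash [12] and is used in [4] to bound dimensions of spaces of harmonic functions. Related estimates for electrical flows appear in [8, 16]. Our dyadic grouping of scales is of Rademacher–Menshov type. The rounding combines ideas of Beck and Fiala [3] and Maurey [13] with the barrier method of [1].

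Section 2 proves the structural estimate, section 3 constructs the factor, and section 4 gives the lower bounds. Section 5 lists some open questions.

## 2. The columns of the exact factor

Let $M$ be the Laplacian of a connected graph on $N=\{1,\dots,n\}$, $n\ge2$, with weights $\theta_{uu'}$. The nodes are numbered in the prescribed ordering. Schur complements of connected Laplacians are connected Laplacians, so elimination gives

$$M=\sum_{v<n}d_v(e_v-p_v)(e_v-p_v)^T. \tag{2.1}$$

Here $0<d_v\le M_{vv}$, and $p_v=(p_{vw})_w$ is a probability vector supported on $\{v+1,\dots,n\}$. We call $(v,w)$ an *entry* if $p_{vw}>0$.

**Definition 2.1.** An *$\varepsilon$-factor* of $M$ consists of a unit lower triangular $L$ and a nonnegative diagonal $D$ such that

* $(1-\varepsilon)M\preceq LDL^T\preceq(1+\varepsilon)M$;
* for $w>v$, $L_{wv}\neq0$ only if $(v,w)$ is an entry.

Its *size* is the number of off-diagonal nonzeros of $L$.

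For a good ordering the entries are exactly the arcs, so an $\varepsilon$-factor has no fill-in.

We write $\lesssim$ for an inequality up to an absolute constant. For a map $y$ from $N$ to a Euclidean space, put $(\nabla y)_{vw}=\|y_w-y_v\|$. By (2.1), the *energy* of $y$ satisfies

$$\mathcal E(y):=\sum_{\{u,u'\}}\theta_{uu'}\|y_u-y_{u'}\|^2=\sum_v d_v\Big\|y_v-\sum_wp_{vw}y_w\Big\|^2. \tag{2.2}$$

For a nonnegative array $f$ indexed by the entries, define

$$[f]=\Big(\sum_vd_v\Big(\sum_wp_{vw}f_{vw}\Big)^2\Big)^{1/2}.$$

This quantity is monotone, homogeneous, and subadditive in $f$.

### 2.1. Two basic estimates

**Lemma 2.2.** *For every $y$ and $0<r\le R$,*

$$[\mathbf 1\{\nabla y>r\}]\le\frac{3\sqrt{\mathcal E(y)}}r,\qquad [(\min(\nabla y,R)-r)_+]\le3\ln(R/r)\sqrt{\mathcal E(y)}.$$

*Proof.* The Gaussian kernel is positive semidefinite, so there are unit vectors $f_u$ with $\langle f_u,f_{u'}\rangle=\exp(-\|y_u-y_{u'}\|^2/r^2)$. They satisfy $\mathcal E(f)\le2\mathcal E(y)/r^2$. Taking the inner product with $f_v$ gives

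$$\Big\|f_v-\sum_wp_{vw}f_w\Big\|\ge(1-e^{-1})\sum_{w:\,(\nabla y)_{vw}>r}p_{vw}.$$

The first inequality follows from (2.2), applied to $f$. The second follows by integrating the first over the thresholds in $[r,R]$. □

Now fix a map $x$ with $\mathcal E(x)=1$, and give each node the mass

$$\mu_u=\frac1n+\sum_{u'}\theta_{uu'}\|x_u-x_{u'}\|^2.$$

The total mass is 3. The operator $\mathcal A=\operatorname{diag}(\mu)^{-1}M$ is self-adjoint for the $\mu$-weighted inner product, and $\mathcal E(y)=\langle y,\mathcal Ay\rangle_\mu$. The matrices $P_t=e^{-t\mathcal A}$ are stochastic. Define

$$\psi_t(a)=\big(\sqrt{P_t(a,u)}\big)_{u\in N}\in\mathbb R^n,\qquad \varphi(t)=t\,\mathcal E(\psi_t).$$

**Lemma 2.3.** *For all $a\in N$ and $t\ge0$,*

$$\|x_a-(P_tx)_a\|\le\sqrt{t\Lambda}. \tag{2.3}$$

*Moreover, $\sum_{i\ge0}\varphi(4^i)\le\Lambda$.*

*Proof.* Let $\rho_t^a(u)=P_t(a,u)/\mu_u$, which is symmetric in $a$ and $u$, and put $I_t(a)=\mathcal E(\sqrt{\rho^a_t})$. Abbreviate $\rho=\rho_t^a$.

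The entropy $\sum_u\mu_u\rho_u\ln\rho_u$ starts at $\ln(1/\mu_a)\le\ln n$. By Jensen's inequality it never falls below $-\ln3$. Its derivative is

$$-\sum_{\{u,u'\}}\theta_{uu'}(\rho_u-\rho_{u'})(\ln\rho_u-\ln\rho_{u'})\le-4I_t(a).$$

Hence

$$\int_0^\infty I_t(a)\,dt\le\Lambda/4. \tag{2.4}$$

The derivative of $(P_tx)_a$ is $-\sum\theta_{uu'}(\rho_u-\rho_{u'})(x_u-x_{u'})$. By Cauchy–Schwarz, its squared norm is at most

$$I_t(a)\sum_{\{u,u'\}}\theta_{uu'}(\sqrt{\rho_u}+\sqrt{\rho_{u'}})^2\|x_u-x_{u'}\|^2\le2I_t(a)\sum_u\mu_u\rho_u=2I_t(a).$$

Integration, Cauchy–Schwarz, and (2.4) give (2.3).

By symmetry of $\rho$, we have $\mathcal E(\psi_t)=\sum_u\mu_uI_t(u)$, whose integral is at most $3\Lambda/4$. Also, $\mathcal E(\psi_t)$ is nonincreasing, because a stochastic matrix cannot increase Hellinger distances. Thus $\varphi(4^i)\le\frac43\int_{4^{i-1}}^{4^i}\mathcal E(\psi_t)\,dt$, and we sum over $i$. □

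### 2.2. Low-dimensional approximation

**Proposition 2.4.** *For every $x:N\to\mathbb R^n$ there are linear subspaces $V_v$ such that the array $f_{vw}=\operatorname{dist}(x_w-x_v,V_v)$ satisfies*

$$[f]^2\lesssim\Lambda\log\Lambda\cdot\mathcal E(x),\qquad\sum_v\dim V_v\lesssim n\Lambda\log^2\Lambda.$$

*Proof.* The case $\mathcal E(x)=0$ is trivial. Otherwise, rescale so that $\max\theta=n^{-2}$ and $\mathcal E(x)=1$. Let $s=\lceil3\log_2\Lambda\rceil$, and let $J$ be the least number of the form $2^is$, $i\ge0$, with $J\ge2\Lambda$. Since $\Lambda\ge5$, we have $s\le2\Lambda$ and $J\le4\Lambda$. Put $\gamma=(sJ)^{-1/2}$.

We have $[1]\le1$. Cauchy–Schwarz along a path gives, for every $y$,

$$\|y_u-y_{u'}\|\le\sqrt{n^3U\,\mathcal E(y)},\qquad\text{where }\sqrt{n^3U}<2^J. \tag{2.5}$$

Lemma 2.2 therefore yields $[\nabla x]\lesssim J$. In particular, $O(s)$ terms of the form $2^{-s}\nabla x$ contribute only $O(1)$ to $[f]$. The entries with $\nabla x<1$ also contribute $O(1)$, and we disregard them.

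*Step 1: decomposition.* For each *level* $\sigma\in\{s,2s,4s,\dots,J\}$ and each integer $0\le b<J/\sigma$, the *group* $(\sigma,b)$ consists of the entries with

$$2^{b\sigma}\le\nabla x<2^{(b+1)\sigma}.$$

There are at most $s$ levels, and each entry belongs to one group per level.

For $\sigma\in\{s,2s,4s,\dots,2J\}$ and $k\ge0$, let $\tau(\sigma,k)$ minimize $\varphi$ over $\{4^i:k\sigma\le i<(k+1)\sigma\}$. By Lemma 2.3,

$$\sum_k\varphi(\tau(\sigma,k))\le\Lambda/\sigma. \tag{2.6}$$

Attach to the group $(\sigma,b)$ two pairs of times $(T,T')$, called its *bands*:

$$\big(\tau(\sigma,b+8),\ \tau(\sigma,b+11)\big),\qquad\big(\tau(\sigma,b+11),\ \tau(2\sigma,\lfloor b/2\rfloor+8)\big).$$

Both satisfy

$$4^{(b+8)\sigma}\le T<T'\le4^{(b+18)\sigma},\qquad \sqrt{T'}/T\le2^{-(b+4)\sigma}. \tag{2.7}$$

For an entry in the group $(s,b)$, put $t_b=4^{(b-2)s}$ and $y^b=(P_{t_b}-P_{\tau(s,b+8)})x$. The bands of the groups containing this entry are consecutive. Summing over these bands gives

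$$x=(x-P_{t_b}x)+y^b+\sum_{(T,T')}(P_T-P_{T'})x+P_{\tau(2J,8)}x. \tag{2.8}$$

We estimate the difference of each term across the entry.

*Step 2: the terms outside the sum.* By (2.3), on the group $(s,b)$ we have

$$\nabla(x-P_{t_b}x)\le2\sqrt{t_b\Lambda}\le2^{-s}\nabla x.$$

The spectral theorem and (2.5) give $\mathcal E(P_tx)\le\|x-x_1\|_\mu^2/t\le3\cdot4^J/t$. Since $\tau(2J,8)\ge4^{16J}$, another use of (2.5) shows that all differences of the last term in (2.8) are at most 1.

Again by (2.3), $\nabla y^b\le2^{(b+10)s}$. Hence, on the group $(s,b)$,

$$\nabla y^b\le2^{-s}\nabla x+\big(\min(\nabla y^b,2^{(b+10)s})-2^{(b-1)s}\big)_+.$$

By Lemma 2.2, the last array contributes $O(s\sqrt{\mathcal E(y^b)})$.

Let $\nu$ be the probability measure that assigns to each positive eigenvalue $\lambda$ of $\mathcal A$ the energy of the corresponding component of $x$. Then

$$\sum_b\mathcal E(y^b)\le\int\sum_b\int_{t_b}^{\tau(s,b+8)}\lambda e^{-t\lambda}\,dt\,d\nu(\lambda)\le11,$$

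because almost every $t$ lies in at most eleven of these intervals. By Cauchy–Schwarz, the total contribution of the $y^b$ is $O(s\sqrt{J/s})=O(\sqrt{s\Lambda})$.

*Step 3: the subspaces.* Fix a band. Put $z=x-P_{T'-T}x$, so that $(P_T-P_{T'})x=P_Tz$. For an entry $(v,w)$, let $\eta=\psi_T(w)-\psi_T(v)$. Then

$$P_T(w,u)-P_T(v,u)=2\sqrt{P_T(v,u)}\,\eta_u+\eta_u^2.$$

These numbers sum to zero over $u$, so

$$(P_Tz)_w-(P_Tz)_v=\Gamma_v\eta+\sum_u\eta_u^2(z_u-z_v), \tag{2.9}$$

where column $u$ of the matrix $\Gamma_v$ is $2\sqrt{P_T(v,u)}\,(z_u-z_v)$. Crucially, $\Gamma_v$ does not depend on $w$.

Select the left singular vectors of $\Gamma_v$ whose singular values exceed $\gamma\sqrt T$. Define $V_v$ as the span of the vectors selected over all bands.

One band selects at most $\|\Gamma_v\|_F^2/(\gamma^2T)$ vectors at $v$. Since $\mu_v\ge1/n$,

$$\frac1T\sum_v\|\Gamma_v\|_F^2\le\frac{8n}T\langle z,(I-P_T)z\rangle_\mu\le8n\int\min(1,T'\lambda)\min\Big(1,\frac1{T\lambda}\Big)d\nu(\lambda).$$

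For fixed $\lambda$ and $\sigma$, the integrands sum to $O(1)$ over the bands of level $\sigma$. Indeed, only $O(1)$ of the intervals $[4^{(b+8)\sigma},4^{(b+18)\sigma}]$ contain $1/\lambda$, and the other terms decay geometrically. Summing over the levels gives

$$\sum_v\dim V_v\lesssim sn\gamma^{-2}=ns^2J,$$

as required.

*Step 4: the error in the bands.* For a band of the group $(\sigma,b)$, put

$$r=2^{(b-1)\sigma}/\sqrt T,\qquad R=2^{(b+2)\sigma}/\sqrt T.$$

Call an entry *exceptional* if $\nabla\psi_T>R$ for some band of a group containing it. For such entries we use $f\le\nabla x$ instead of (2.8). By Lemma 2.2, the entries made exceptional by one band contribute at most

$$2^{(b+1)\sigma}\cdot3\sqrt{\mathcal E(\psi_T)}/R=3\cdot2^{-\sigma}\sqrt{\varphi(T)}\le3\cdot2^{-s}\sqrt\Lambda.$$

There are at most $4J/s$ bands, so the total is $O(1)$.

For any other entry, $\|\eta\|=(\nabla\psi_T)_{vw}\le R$. By (2.3), the distance from (2.9) to $V_v$ is at most

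$$\gamma\sqrt T\|\eta\|+2\sqrt{T'\Lambda}\,\|\eta\|^2\le2\gamma\sqrt T\|\eta\|.$$

Here we used (2.7), which gives $2R\sqrt{T'\Lambda}\le2\sqrt\Lambda\,4^{-\sigma}\sqrt T\le\gamma\sqrt T$. On these entries,

$$\sqrt T\,\nabla\psi_T\le2^{-s}\nabla x+\sqrt T\,(\min(\nabla\psi_T,R)-r)_+.$$

The terms $2^{-s}\nabla x$ have already been accounted for. By Lemma 2.2, the remaining contribution of the band is $O(\gamma\sigma\sqrt{\varphi(T)})$. By Cauchy–Schwarz and (2.6), all bands of level $\sigma$ together contribute

$$O\big(\gamma\sigma\sqrt{J/\sigma}\sqrt{\Lambda/\sigma}\big)=O(\sqrt{\Lambda/s}).$$

Summing over at most $s$ levels and adding Step 2 gives $[f]\lesssim\sqrt{s\Lambda}$. □

## 3. Finding a sparse factor

We first show how to thin out a single column.

**Lemma 3.1.** *Let $a_w$ be finitely many vectors, and let $V$ be a subspace of dimension $K$. Suppose that $r_w>0$ and $r_w\ge\operatorname{dist}(a_w,V)$, and put $r=\sum_wr_w$. There are coefficients $z_w\ge0$, at most $2r^2+2K+1$ of them nonzero, such that $\|\sum_w(z_w-1)a_w\|\le1$.*

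*Proof.* Put $y_w^0=2rr_w$ and $u_w=a_w/y_w^0$. Then $\sum_wy_w^0=2r^2$ and $\operatorname{dist}(u_w,V)\le1/(2r)$. With braces denoting fractional parts, define

$$\Psi(y)=\Big\|\sum_w(y_w-y_w^0)u_w\Big\|^2+\frac1{2r^2}\sum_w\{y_w\}(1-\{y_w\}).$$

Start from $y=y^0$, where $\Psi\le1$.

Suppose that $k\ge2K+2$ coordinates of $y$ are fractional. Consider the directions $g$ supported on them with $\sum g_w=0$ and $\sum g_wu_w\perp V$. They form a space of dimension at least $k/2$. On this space, the form $\|\sum g_wu_w\|^2$ has trace at most $k/(4r^2)$. Hence some such $g\ne0$ satisfies

$$\Big\|\sum_w g_wu_w\Big\|^2\le\frac{\|g\|^2}{2r^2}.$$

Along $g$, the function $\Psi$ is concave on the segment where each fractional coordinate stays in its current unit interval. Move to an endpoint of this segment at which $\Psi$ is no larger. At least one more coordinate becomes integral, while $y\ge0$ and $\sum y_w=2r^2$ are preserved.

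At termination, at most $2K+1$ coordinates are fractional and at most $2r^2$ are positive integers. Take $z_w=y_w/y_w^0$. □

To control all columns together, we use the upper barrier lemma of Batson, Spielman, and Srivastava.

**Lemma 3.2** ([1, Lemma 3.3]). *Let $A$ be symmetric, let $\lambda_{\max}(A)<u<u'$, and write $\Phi^u(A)=\operatorname{tr}(uI-A)^{-1}$. Put*

$$X=\frac{(u'I-A)^{-2}}{\Phi^u(A)-\Phi^{u'}(A)}+(u'I-A)^{-1}. \tag{3.1}$$

*If $\xi^TX\xi\le1$, then $\lambda_{\max}(A+\xi\xi^T)<u'$ and $\Phi^{u'}(A+\xi\xi^T)\le\Phi^u(A)$.*

The denominator in (3.1) is at least $(u'-u)\operatorname{tr}(u'I-A)^{-2}$. Therefore

$$\operatorname{tr}X\le(u'-u)^{-1}+\Phi^u(A). \tag{3.2}$$

These tools give the main theorem.

**Theorem 3.3.** *For every connected weighted graph, every ordering, and every $0<\varepsilon<1$, the Laplacian has an $\varepsilon$-factor of size*

$$O(\varepsilon^{-2}n\Lambda\log^3\Lambda),\qquad\Lambda=\log_2(16nU).$$

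*The off-diagonal elements of $L$ can be taken nonpositive.*

*Proof.* Put $\delta=\varepsilon/6$. Let $M^{+/2}$ be the square root of the pseudoinverse of $M$, and define

$$a_{vw}=\sqrt{d_v}\,p_{vw}M^{+/2}(e_v-e_w).$$

A *candidate* for column $v$ is a family of coefficients $z_{vw}\ge0$ on its entries. Its *cost* $k_v$ is the number of nonzero coefficients, and its *error* is $\xi_v=\sum_w(z_{vw}-1)a_{vw}$.

*Candidates for one test matrix.* Let $X\succeq0$ satisfy $\operatorname{tr}X\le2n/\delta^2$. The map $x_u=X^{1/2}M^{+/2}e_u$ has energy at most $\operatorname{tr}X$. Take its subspaces $V_v$ from Proposition 2.4. For each $v$, apply Lemma 3.1 to the vectors $X^{1/2}a_{vw}$, with $r_w=\sqrt{d_v}\,p_{vw}f_{vw}+1/n$. This gives candidates for all columns with

$$\xi_v^TX\xi_v\le1,\qquad\sum_vk_v\le B:=Cn\Lambda\log\Lambda\,(\varepsilon^{-2}+\log\Lambda). \tag{3.3}$$

Here $C$ is an absolute constant, large enough that $B\ge n$.

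*One pass.* Consider the procedure in Figure 1, which takes positive column weights $\omega_v$ and a threshold $W_0$.

```
Procedure Pass(ω, W0)
  A = 0;  u = δ²;  mark all columns as unprocessed;
  while the total weight W of unprocessed columns exceeds W0 do
    u' = u + δ²/n;  compute X by (3.1);
    compute candidates satisfying (3.3);
    choose an unprocessed v minimizing k[v]/ω[v];
    record its candidate and mark v as processed;
    A = A + ξ[v]ξ[v]ᵀ;  u = u';
```
*Fig. 1. One pass over the columns.*

By Lemma 3.2, $\Phi^u(A)\le n/\delta^2$ throughout. Thus (3.2) supplies the trace bound needed for (3.3). There are fewer than $n$ iterations, so finally $A\preceq2\delta^2I$. Each recorded candidate has cost at most $B\omega_v/W$.

*Two passes.* First take $\omega_v=1$ and $W_0=0$. This gives a candidate for every column, with total cost at most $B(1+\ln n)$.

Next, let $\omega_v$ be one plus the cost just recorded for $v$, and take $W_0=B$. Initially $W\le B(2+\ln n)$. Apply $\omega_v/W\le\ln\frac W{W-\omega_v}$ to every iteration except the last. The second pass therefore has total cost at most $B(1+\ln(2+\ln n))$.

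For the columns it leaves unprocessed, keep the candidates from the first pass; these cost at most $B$ in total. The resulting family has cost $O(B\log\Lambda)$ and satisfies

$$\sum_v\xi_v\xi_v^T\preceq4\delta^2I. \tag{3.4}$$

*The factor.* Put $g_v=\sqrt{d_v}\sum_wz_{vw}p_{vw}(e_v-e_w)$. Normalizing the diagonal elements gives $\sum_vg_vg_v^T=LDL^T$, with the required pattern and signs. If $g_v=0$ or $v=n$, use the column $e_v$ and a zero pivot.

Let $F$ have columns $\sum_wa_{vw}$. By (2.1), $FF^T$ is the projection onto $\mathbf 1^\perp$. By (3.4), the matrix $\widetilde F$ with columns $M^{+/2}g_v$ satisfies $\|\widetilde F-F\|\le\varepsilon/3$. Hence

$$(1-\varepsilon/3)\|y\|\le\|\widetilde F^Ty\|\le(1+\varepsilon/3)\|y\|\qquad(y\perp\mathbf 1).$$

Since every $g_v$ is orthogonal to $\mathbf 1$, the spectral inequalities follow. □

Every choice in this proof is explicit. The number of operations is polynomial in $n$ and $\Lambda$ if real arithmetic, integer parts, elementary functions, and spectral decompositions are treated as exact.

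**Corollary 3.4.** *Let $S$ be a BCT of any depth, ordered as in [6, Theorem 2.3], or any connected triangulated graph with a good ordering. For $0<\varepsilon<1$, (1.2) has a solution without fill-in that can be applied as a preconditioner in*

$$O\big(\min\{|A_S|,\ \varepsilon^{-2}n\Lambda\log^3\Lambda\}\big)$$

*operations, where $A_S$ is the arc set of $S$.*

*Proof.* Use the smaller of the exact factor and the factor of Theorem 3.3. □

## 4. Lower bounds

The first power of $\Lambda$ in Theorem 3.3 cannot be removed.

**Example 4.1.** Let $h=2^q$. Put $\omega_j=512^{-j}/h$ for $1\le j\le q$, $\omega_{q+1}=0$, and $Q=8/\omega_q$. The nodes are pairs $(y,a)$, with *row* $1\le y\le4Q$ and *track* $1\le a\le h$. Thus $n=4Qh=2^{11q+5}$.

Place $(y,a)$ at position $(y-1)h+a$, and join two nodes when their positions differ by at most $h$. This graph $S$ is triangulated, and its largest cliques have $h+1$ nodes.

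Partition the tracks into consecutive *$j$-blocks* of size $2^j$, and let $\Pi_j$ be the matrix that averages over these blocks. Let $K$ be the unit Laplacian of the path on the rows. Define

$$H=\sum_{j=1}^q(\omega_j^2-\omega_{j+1}^2)(I-\Pi_j),\qquad M_0=K\otimes I+I\otimes H.$$

Then $M_0$ is the Laplacian of a connected spanning subgraph of $S$, with weights in $[n^{-2},1]$. Obtain $M$ by adding $n^{-6}$ to the weight of every arc of $S$. Thus $U\le2n^6$. Cauchy–Schwarz along paths gives $M_0\preceq M\preceq(1+1/n)M_0$.

**Theorem 4.2.** *There is an absolute constant $\varepsilon_0>0$ such that, for all sufficiently large $q$ and every good ordering of $S$, every $\varepsilon_0$-factor of $M$ has size at least*

$$\tfrac18\,n\log_2h=\Omega(n\log n).$$

*No restriction is placed on the signs in $L$.*

*Proof.* Write $T_vx=\sqrt{D_{vv}}\,(L^Tx)_v$ and $\mathcal E_0(x)=x^TM_0x$. Put $\epsilon=2\varepsilon_0\le1/2$. For large $q$,

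$$(1-\epsilon)\mathcal E_0(x)\le\sum_v(T_vx)^2\le(1+\epsilon)\mathcal E_0(x). \tag{4.1}$$

*The ordering.* Among more than $h+1$ consecutive nodes, only the two extreme ones have pairwise adjacent neighbors. A good ordering therefore removes nodes from the two ends until $h+1$ remain. Reversing the positions preserves $M$, so we may assume that the first $Q$ rows are removed from the left.

Let $Z$ be an initial segment of these rows. The forms $T_v$ with $v\notin Z$ do not involve $Z$. By back substitution, we can change $x$ on $Z$ so that $T_vx=0$ for all $v\in Z$. Hence

$$\sum_{v\notin Z}(T_vx)^2\ge(1-\epsilon)\min\{\mathcal E_0(x'):x'=x\text{ outside }Z\}. \tag{4.2}$$

From now on, $v=(y,a)$ ranges over the first $Q$ rows. Since there is no fill-in, we can write

$$T_vx=\alpha_v(x_{y,a}-x_{y+1,a})+\sum_{a'\le a}c_{va'}x_{y+1,a'}+\sum_{a'>a}c_{va'}x_{y,a'}. \tag{4.3}$$

Apply (4.2) to $x=e_v$, with $Z$ the nodes to the left of $v$. The unit arc from $v$ to $(y+1,a)$ shows that $\alpha_v^2\ge1/2$.

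*Regular columns.* Applying (4.1) to $x=\mathbf 1\otimes f$ gives $\sum_v(c_v^Tf)^2\le8Qf^THf$. Fix $j\in\{1,\dots,q\}$, and let $\beta(v)$ be the $j$-block containing the track of $v$. Summing first over unit vectors $f$, and then over indicators of $j$-blocks, gives

$$\sum_v\|c_v\|^2\le2n\omega_1^2,\qquad\sum_v(c_v^T\mathbf 1_{\beta(v)})^2\le2n\omega_{j+1}^2.$$

Call $v$ *regular* if $\sqrt h\|c_v\|\le1/5$ and $|c_v^T\mathbf 1_{\beta(v)}|\le\omega_j/32$. Each condition fails for at most $n/128$ nodes. Thus at most $Qh/16$ nodes are not regular.

Say that $v$ *misses* $j$ if its column has no nonzero on the half of $\beta(v)$ that does not contain its own track. We show that few regular nodes miss $j$.

*A test vector.* Put $\omega=\omega_j$ and $\ell=1/\omega$. Define $\kappa$ by $2\sinh(\kappa/2)=\omega$, so that $0.9\,\omega\le\kappa\le\omega$.

Fix a $j$-block $\beta$ and a row $t\in\{2\ell,3\ell,\dots,Q\}$. Let $f$ equal $1$ and $-1$ on the two halves of $\beta$, and $0$ elsewhere. Then $Hf=\omega^2f$. Set

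$$g(y)=e^{-\kappa|y-t|}+e^{-\kappa(y+t-1)},\qquad x=g\otimes f.$$

We have $0<g\le2$, and summing geometric series gives $\mathcal E_0(x)\lesssim\omega2^j$.

For $y\le t$, $g(y)$ is proportional to $\cosh(\kappa(y-\frac12))$. Hence $M_0x$ vanishes on the set $Z$ of rows before $t$, and $x$ attains the minimum in (4.2). Subtracting (4.2) from the upper bound in (4.1) yields

$$\sum_{v\in Z}(T_vx)^2\le2\epsilon\,\mathcal E_0(x)\lesssim\epsilon\,\omega2^j. \tag{4.4}$$

On the other hand, for $t-\ell\le y<t$,

$$g(y+1)-g(y)\ge\omega e^{-\kappa(t-y)}(1-e^{-2\kappa y})\ge\omega/4.$$

Let $v$ be a regular node in these rows, with track in $\beta$, that misses $j$. On the support of $T_v$, the vector $x$ agrees with $\pm g\otimes\mathbf 1_\beta$. By (4.3),

$$|T_vx|\ge\frac\omega4\big(|\alpha_v|-\sqrt h\|c_v\|\big)-2|c_v^T\mathbf 1_\beta|\ge\frac\omega{16}.$$

By (4.4), there are only $O(\epsilon\ell2^j)$ such nodes.

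*Counting.* Sum over $t$ and $\beta$. These windows cover all but $\ell\le Q/8$ of the first $Q$ rows. The number of nodes that miss $j$ is therefore at most

$$\big(\tfrac18+\tfrac1{16}+O(\epsilon)\big)Qh\le Qh/2$$

if $\varepsilon_0$ is small enough. For a fixed node, the half-blocks associated with different $j$ are disjoint. The size is thus at least $qQh/2=nq/8$. □

The quadratic dependence on $1/\varepsilon$ is also necessary, already for the complete graph, which is a BCT.

**Proposition 4.3.** *For $0<\varepsilon\le1/2$, every $\varepsilon$-factor of the complete graph with unit weights has size at least*

$$\frac{(n-1)^2}{4(\varepsilon^2n+\ln n)}.$$

*Proof.* Write the nonzero eigenvalues of $LDL^T$ as $n\lambda_i$, so that $|\lambda_i-1|\le\varepsilon$, and put $a_v=D_{vv}/n$.

Pivots are constrained minima of the quadratic form, and the exact pivots for $v<n$ are $n(n-v)/(n-v+1)\ge n/2$. Hence $a_v\ge1/4$ for $v<n$. Since $LDL^T\mathbf 1=0$, we have $a_n=0$, and every other column of $L$ has the form $e_v-\pi_v$ with $\mathbf 1^T\pi_v=1$. If $\pi_v$ has $k_v$ nonzeros, then $\|\pi_v\|^2\ge1/k_v$.

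The trace and the leading minor of order $n-1$ give

$$\sum_{v<n}a_v(1+\|\pi_v\|^2)=\sum_i\lambda_i,\qquad\prod_{v<n}a_v=\frac1n\prod_i\lambda_i.$$

Using $a_v\ge1+\ln a_v$, we obtain

$$\sum_{v<n}\frac1{4k_v}\le\sum_i(\lambda_i-1-\ln\lambda_i)+\ln n\le\varepsilon^2n+\ln n.$$

The claim follows by Cauchy–Schwarz. □

## 5. Conclusion and directions for future work

Allowing a spectral error $\varepsilon$ replaces the $O(nh)$ cost of applying a fill-free BCT factor by $O(\varepsilon^{-2}n\Lambda\log^3\Lambda)$. The same bound holds inside the exact fill pattern of every graph and ordering. For small fixed $\varepsilon$ and polynomially bounded $U$, it is optimal up to $O((\log\log n)^3)$, already among triangulated graphs.

Several questions remain. We do not know whether the powers of $\log\Lambda$ or the dependence on $U$ can be removed. Theorem 4.2 suggests that $O(n\log h)$ nonzeros may suffice, at fixed accuracy, for triangulated graphs with cliques of at most $h+1$ nodes. The graph in that theorem is not a BCT, so BCTs may admit still smaller factors. Finally, use within an interior point code would require a much faster construction, followed by computational tests.
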